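# On the Limits of Clustering in High Dimensions via Euclidean Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koepke and Clarke showed that, for a fixed number $n$ of subjects and dimension $D\to\infty$, the squared error cost cannot rank two given partitions when the total squared signal is $o(\sqrt D)$. This paper proves an impossibility theorem for every procedure that sees the data through Euclidean distances or inner products. It holds for all $n\to\infty$ with $n=o(D)$, and its constant is exact. For two symmetric clusters and noise variances $\sigma_d^2$, the threshold for beating chance is a total squared signal of $(n\sum_d\sigma_d^4)^{1/2}$. The exact threshold is also found for any fixed number of clusters, with any weights and any geometry. The noise may be skewed and may differ between features; it needs only bounded fourth moments and a small uniform component. The proof shows that the Gram matrix is, to first order, exactly as informative as a spiked Gaussian matrix. The theorem fails when $n$ is proportional to $D$.

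Key Words: Clustering impossibility, high dimensions, Gram matrix, mutual information, universality

Running Title: Limits of Euclidean Clustering

## 1 INTRODUCTION

Many data sets record far more features than subjects, and most methods used to cluster them look only at Euclidean distances or inner products. This is true of $K$-means, its semidefinite relaxations, linkage methods, spectral clustering and the usual kernel methods. This paper determines the signal strength below which that whole class fails.

We work in the model
$$\mathbf Y=\mathbf x+\boldsymbol\varepsilon, \tag{1}$$
where the matrices are $D\times n$. Column $x_i$ is the center of the cluster containing subject $i$. The noise entries are independent, and those in row $d$ have law $F_d$ and variance $\sigma_d^2$. Put $V=\sum_d\sigma_d^4$.

Koepke and Clarke [1, Theorem 3.2] fix $n$ and two partitions $\mathcal P,\mathcal Q$ into $K$ blocks. Under fourth moment and nondegeneracy conditions, they prove for the squared error cost that
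$$\xi_D=\mathrm P\big(\mathsf{cost}(\mathbf Y,\mathcal P)\le\mathsf{cost}(\mathbf Y,\mathcal Q)\big)\to\tfrac12$$
if $\mathsf{cost}(\mathbf x,\mathcal P)-\mathsf{cost}(\mathbf x,\mathcal Q)=o(\sqrt D)$. In particular this holds if $\|\mathbf x\|_F^2=o(\sqrt D)$. Their result leaves open what happens when the partition is chosen from the data, when the distances are used in another way, or when $n$ grows.

Our main result, Theorem 3.2, answers these questions together. For two equally likely clusters with centers $\pm\mu$, it says that every procedure based on $\mathbf Y^T\mathbf Y$ is asymptotically no better than guessing if
$$\|\mathbf x\|_F^2\le(1+o(1))\sqrt{nV}.$$
When the ratio of $\|\mathbf x\|_F^2$ to $\sqrt{nV}$ has a larger finite limit, a procedure based on distances beats guessing. The impossibility holds for every direction of $\mu$, sparse or dense, even if the procedure knows $\mu$ and the $F_d$. The price is a smoothness condition on the noise, which cannot simply be omitted.

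A central limit theorem does not give such a result, because a procedure may use arbitrarily fine features of the Gram matrix. Gaussian approximation in total variation would suffice, but it is false in most of our range. For pure log-concave noise, Bubeck and Ganguly [2] show that it holds when $D\gg n^3\log^2D$ and fails when $D\ll n^3$. Nor should a Gaussian threshold be taken for granted. In spiked matrices whose noisy entries are observed directly, non-Gaussian noise lowers the threshold by a factor given by its Fisher information [3].

Much has been learned since [1] about Gaussian noise. Thresholds for beating chance are studied in [4–6], exact recovery in [7, 8], and sparse signals in [9]. The closest result to ours is that of Montanari and Wu [10]. For Gaussian noise, random centers with i.i.d. coordinates and $D/n\to\infty$, they reduce the mutual information to that of the symmetric spiked model, which was computed in [11, 12]. The value of our threshold comes from that work. What is new is that it governs all Euclidean procedures under non-Gaussian, heterogeneous noise, where the Gram matrix has no usable likelihood. Other work describes the geometry of distances [13], gives upper bounds up to constants under sub-Gaussian noise [14], or shows the failure of a particular algorithm [15].

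Several tools are borrowed. Splitting off a smooth part of the noise is standard in total variation limit theory [16]. Lemma 4.1 combines Stein's exchangeable pairs [17] with a correction that keeps a projection fixed, in the spirit of [18]. Exposing a Gram matrix one row at a time follows [2]. Lemma 5.2 is an approximate form of the "less noisy" order of [19]. Passing from information to estimation by a Gaussian side channel is as in [10–12].

Section 2 gives the setting, and Section 3 the impossibility theorem. Section 4 shows that one added subject has an approximately Gaussian likelihood ratio. Section 5 passes from one subject to the whole sample by splitting the features into blocks. Section 6 examines the hypotheses. The remaining proofs are in the Appendix.

## 2 FORMAL SETTING

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $I(\cdot\,;\cdot)$ for mutual information. Limits are as $D\to\infty$, and $c,C$ are positive constants that may change from line to line. A limit proved for every admissible sequence of non-random inputs holds uniformly over those inputs. We use this whenever we condition on variables independent of the noise in question.

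**Definition 2.1.** *A procedure returns a partition of $\{1,\dots,n\}$ into at most $K$ blocks. It is* Euclidean *if it depends on the data only through $\mathbf Y^T\mathbf Y$. It is* distance based *if it depends on the data only through the distances $|Y_i-Y_j|$. It may be randomized and may use all parameters of the model.*

Every distance based procedure is Euclidean.

**Definition 2.2.** *Fix probabilities $\pi_1,\dots,\pi_K>0$ and vectors $\theta_1,\dots,\theta_K\in\mathbb R^K$, not all zero, with $\sum_k\pi_k\theta_k=0$. In the* cluster model*, the labels $z_1,\dots,z_n$ are i.i.d. from $\pi$ and independent of the noise, and $x_i=\mu_{z_i}$. The centers $\mu_k\in\mathbb R^D$ are any non-random vectors with*
$$\langle\mu_k,\mu_l\rangle=\sqrt{\lambda_DV/n}\;\langle\theta_k,\theta_l\rangle. \tag{2}$$
*We assume $n\to\infty$, $n/D\to0$ and $0<\lambda_D\to\lambda\in[0,\infty)$.*

Centering loses no generality for distance based procedures.

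Let $\mathsf{cost}(\mathbf x,\mathcal P)$ be the within-block sum of squares of the columns of $\mathbf x$. We judge a partition by the fraction of the signal that it explains:
$$\mathsf{gain}(\mathcal P)=\frac{\|\mathbf x\|_F^2-\mathsf{cost}(\mathbf x,\mathcal P)}{\mathrm E\|\mathbf x\|_F^2}
=\frac1{n\,\mathrm E|\theta_{z_1}|^2}\sum_{P\in\mathcal P}\frac1{|P|}\Big|\sum_{i\in P}\theta_{z_i}\Big|^2. \tag{3}$$
The gain tends to $1$ for the true partition and to $0$ for a partition chosen without the data.

### 2.1 The Gaussian Comparison Model

Let $W(\lambda)$ be the array
$$W_{ij}=\sqrt{\lambda/n}\,\langle\theta_{z_i},\theta_{z_j}\rangle+Z_{ij},\qquad i<j,$$
with independent standard normal $Z_{ij}$. Write $W=W(\lambda_D)$ and $\omega=\mathrm E\langle\theta_{z_1},\theta_{z_2}\rangle^2$. Below, $Z$ always denotes an independent standard normal vector.

**Theorem 2.3** (Lelarge and Miolane [12]; see also [10, Theorem 4.1]). *For every $\lambda\ge0$, $I(z;W(\lambda))/n\to\lambda\omega/4-\mathcal F(\lambda)$, where*
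$$\mathcal F(\lambda)=\sup_{Q\succeq0}\Big\{-\frac\lambda4\|Q\|_F^2+\mathrm E\log\sum_k\pi_k\exp\Big(\sqrt\lambda\,\theta_k^TQ^{1/2}Z+\lambda\theta_k^TQ\theta_{z_1}-\frac\lambda2\theta_k^TQ\theta_k\Big)\Big\}.$$

By the I-MMSE relation [20], $I(z;W(\lambda))/n$ is concave and $(\omega/4)$-Lipschitz in $\lambda$. So $\mathcal F$ is convex and nonnegative, with $\mathcal F(0)=0$. Define
$$\lambda_c=\sup\{\lambda:\mathcal F(\lambda)=0\}.$$
It is finite because $I(z;W)\le n\log K$, and positive by (13) below.

### 2.2 Noise

**Definition 2.4.** *The noise is* regular *if there are constants $C_0,p,r>0$ such that, for all $d$,*

1. *$\mathrm E\,\varepsilon_{di}=0$ and $\mathrm E\,\varepsilon_{di}^4\le C_0$;*
2. *$F_d\ge p\cdot\mathrm{Uniform}[a_d-r,a_d+r]$ for some $a_d$.*

We assume regular noise from now on, except where stated. The first condition is the moment bound of [1]. The second is Doeblin's condition, a uniform version of the density assumption in [1, Corollary 3.3]. It allows atoms, gaps in the support and infinite Fisher information.

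The $a_d$ are bounded, and the $\sigma_d$ are bounded above and below, so $V\asymp D$. Put $\Sigma=\mathrm{diag}(\sigma_d^2)$ and $\kappa_d=\mathrm E\,\varepsilon_{di}^3$.

Fix a smooth even function $\psi$, positive on $(-r,r)$ and zero elsewhere, with $\int\psi^2=1$. After decreasing $p$, a noise column $y$ can be generated as follows. Each coordinate is independently declared *smooth* with probability $p$. A smooth coordinate equals $a_d+\eta_d$, where $\eta_d$ has density $\psi^2$. The other coordinates are drawn from the remainder of $F_d$. The score $\varrho_d=2\psi'(\eta_d)/\psi(\eta_d)$ has mean zero and finite variance, and $\mathrm E\,\eta_d\varrho_d=-1$.

The following notation describes a new subject compared with $q$ old ones. Let $1\le q=o(D)$, let $\mathbf x$ be a non-random $D\times q$ matrix with $\|\mathbf x\|=o(\sqrt D)$, and let $y$ be a noise column independent of the $D\times q$ noise matrix $\boldsymbol\varepsilon$. Set
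$$H=(\mathbf x+\boldsymbol\varepsilon)/\sqrt V,\qquad S=H^Ty,\qquad N=|y|^2/\sqrt V. \tag{4}$$
Write $H_d\in\mathbb R^q$ for row $d$ of $H$, and $H_J$ for the submatrix with rows in $J$.

**Lemma 2.5.** *Let $c=(c_d)$ be non-random with uniformly bounded entries. The following tend to zero in probability:*

*A. $\max_d|H_d|$;*

*B. $\big\|H^T\mathrm{diag}(c)H-V^{-1}\sum_dc_d\sigma_d^2\,\mathbf I\big\|$, provided $c_d\ge0$; in particular, $\|H^T\Sigma H-\mathbf I\|$;*

*C. $|H^Tc|/\sqrt D$.*

*Proof.* See Appendix A.1. □

For $b\in\mathbb R^q$, a probability measure $\nu$ on $\mathbb R^q$ and $M\ge1$, put
$$\ell_b(s)=e^{\langle b,s\rangle-|b|^2/2},\quad \ell_b^M=\min(\ell_b,M),\quad \Lambda_\nu=\int\ell_b\,\nu(db),\quad \Lambda^M_\nu=\int\ell^M_b\,\nu(db).$$

**Lemma 2.6.** *Fix $B$ and $M$. Given $H$, any fixed number of projections $\langle b_i,S\rangle$ with $|b_i|\le B$ have asymptotically the joint law of the $\langle b_i,Z\rangle$, uniformly in the $b_i$ and in probability. Moreover, for each continuous $\phi$,*
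$$\mathrm E\big[\phi\big(\Lambda^M_\nu(m+S),\Lambda^M_{\nu'}(m+S)\big)\,\big|\,H\big]-\mathrm E\,\phi\big(\Lambda^M_\nu(m+Z),\Lambda^M_{\nu'}(m+Z)\big)=o_P(1),$$
*uniformly over $|m|\le B$ and over $\nu,\nu'$ supported in the ball of radius $B$.*

*Proof.* See Appendix A.2. □

The last lemma says that the squared length of a subject is insensitive to small shifts, even when many of its projections are known.

**Lemma 2.7.** *Let $L$ be a linear map of rank at most $pD/4$, and let $\beta$ be a function of $Ly$. The total variation distance between $(Ly,|y|^2+\beta)$ and $(Ly,|y|^2)$ is at most $C\big(1+(\mathrm E\beta^2)^{1/2}\big)/\sqrt D$.*

*Proof.* See Appendix A.3. □

## 3 AN IMPOSSIBILITY THEOREM FOR EUCLIDEAN PROCEDURES

The argument of [1] replaces one difference of costs by a normal variable. Here we replace the entire Gram matrix by $W$. The two need not be close in law, so we compare what they reveal about the labels.

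### 3.1 Asymptotic Behavior

**Theorem 3.1.** *In the cluster model with regular noise,*
$$I(z;\mathbf Y^T\mathbf Y\mid T)=I(z;W\mid T)+o(n),$$
*uniformly over all side information $T$ that is conditionally independent of $(\mathbf Y,W)$ given $z$.*

*Proof.* See Section 5. □

The main result follows. Write $\mathcal F'(\lambda+)$ for the right derivative.

**Theorem 3.2.** *Consider the cluster model with regular noise.*

*A. Every Euclidean procedure $\widehat{\mathcal P}$ satisfies*
$$\limsup\mathrm E\,\mathsf{gain}(\widehat{\mathcal P})\le\frac{2\sqrt{K\mathcal F'(\lambda+)}}{\mathrm E|\theta_{z_1}|^2}.$$
*In particular, if $\lambda<\lambda_c$, then $\mathrm E\,\mathsf{gain}(\widehat{\mathcal P})\to0$.*

*B. If $\lambda>\lambda_c$, some distance based procedure satisfies $\liminf\mathrm E\,\mathsf{gain}(\widehat{\mathcal P})>0$.*

Thus the noise affects the threshold only through $V$, and the centers affect it only through their inner products. The procedure in part B samples from a posterior distribution, and we make no claim about its running time.

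*Proof.* Let $G=\mathbf Y^T\mathbf Y$, $\Theta_{ij}=\langle\theta_{z_i},\theta_{z_j}\rangle$ and $\rho_D=\mathrm E\big(\mathrm E[\Theta_{12}\mid G]\big)^2$. For $t>0$, let $T$ be a copy of $W(t)$ with fresh noise. The Gaussian capacity bound and exchangeability give
$$I(z;T\mid G)\le\frac t{2n}\sum_{i<j}\mathrm E\,\mathrm{Var}(\Theta_{ij}\mid G)=\frac{(n-1)t}4(\omega-\rho_D).$$
On the other hand, $I(z;T\mid G)=I(z;T)+I(z;G\mid T)-I(z;G)$. By Theorem 3.1 this equals $I(z;T\mid W)+o(n)$. Observing $(W,T)$ is equivalent to observing $W(\lambda_D+t)$, so Theorem 2.3 yields
$$I(z;T\mid G)/n\to t\omega/4-\mathcal F(\lambda+t)+\mathcal F(\lambda).$$
Letting $t\downarrow0$ gives $\limsup\rho_D\le4\mathcal F'(\lambda+)$.

Let $\Pi$ be the orthogonal projection onto the vectors that are constant on the blocks of $\widehat{\mathcal P}$. Then $\|\Pi\|_F\le\sqrt K$, and (3) gives
$$n\,\mathrm E|\theta_{z_1}|^2\cdot\mathrm E\,\mathsf{gain}(\widehat{\mathcal P})=\mathrm E\big\langle\Pi,\mathrm E[\Theta\mid G]\big\rangle\le\sqrt K\,(n^2\rho_D+Cn)^{1/2}.$$
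This proves A. Part B is proved in Appendix A.4. □

### 3.2 Two Symmetric Clusters

**Corollary 3.3.** *Let $x_i=\pm\mu$ with independent fair signs, $n\to\infty$, $n=o(D)$ and $\|\mathbf x\|_F^4/(nV)\to\lambda<\infty$. If $\lambda\le1$, every Euclidean procedure misclassifies a fraction $\frac12-o_P(1)$ of the subjects. If $\lambda>1$, some distance based procedure has expected gain bounded away from zero.*

*Proof.* Here the $\theta_k$ are $\pm1$. By [12, Section 2.3], $4\mathcal F'(\lambda)=s(\lambda)^2$, where $s(\lambda)$ is the largest solution of
$$s=\mathrm E\tanh^2(\sqrt{\lambda s}\,Z+\lambda s).$$
It is zero for $\lambda\le1$ and positive for $\lambda>1$. As $\lambda\downarrow1$, any limit point of $s(\lambda)$ solves the equation at $\lambda=1$. Hence $\lambda_c=1$ and $\mathcal F'(1+)=0$, and Theorem 3.2 applies. Vanishing gain means that the signs in each block sum to $o_P(n)$. □

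## 4 ADDING ONE SUBJECT

We use the notation (4). The aim is to show that giving the new subject a signal changes the law of $(S,N)$ by the likelihood ratio that a Gaussian $S$ would have. We do not need $S$ itself to be close to Gaussian.

### 4.1 A Gaussian Likelihood Ratio

The key step is an approximate Gaussian integration by parts whose error does not depend on the size of $\nabla_Sh$.

**Lemma 4.1.** *There are events $\Omega$, determined by $H$ and the set of smooth coordinates of $y$, such that $\mathrm P(\Omega)\to1$ and, for each fixed $B$,*
$$\sup_{b,h}\Big|\mathrm E\Big[\mathbf 1_\Omega\Big(\langle b,S\rangle h(S,N)-\langle H^T\Sigma Hb,\nabla_Sh(S,N)\rangle\Big)\,\Big|\,H\Big]\Big|=o_P(1).$$
*The supremum is over $|b|\le B$ and over smooth $h$ with bounded gradient satisfying $|h|,|\partial_Nh|,|\partial_N^2h|\le B$.*

*Proof.* **Step 1: reduction to half of the features.** Put $v=Hb$, so that
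$$\langle b,S\rangle=\sum_dv_dy_d,\qquad H^T\Sigma Hb=\sum_d\sigma_d^2v_dH_d.$$
Split the features into two halves. For a half $\mathcal D$, let $J$ be the set of smooth coordinates outside $\mathcal D$. Let $\Omega_{\mathcal D}$ be the event that
$$H_J^TH_J\succeq c\mathbf I,\quad\|H\|\le C,\quad\max_d|H_d|\le\alpha,\quad|H_J^Ta_J|+|H_{\mathcal D}^T\kappa_{\mathcal D}|\le\alpha\sqrt D.$$
By Lemma 2.5, its probability tends to one for suitable $c,C$ if $\alpha=\alpha_D\to0$ slowly enough. Let $\Omega$ be the intersection of these events for the two halves. It suffices to treat the terms with $d\in\mathcal D$, and all sums over $d$ below run over $\mathcal D$.

Define $A=H_J(H_J^TH_J)^{-1}H_{\mathcal D}^T$. Its columns satisfy $H_J^TA_d=H_d$. On $\Omega_{\mathcal D}$,
$$|v|+\|A\|\le C,\qquad|A_d|\le C\alpha,\qquad|A^Ta_J|+\Big|\sum_dv_d\kappa_d\Big|\le C\alpha\sqrt D. \tag{5}$$

Write $y_J=a_J+\eta$, let $\varrho$ be the vector of scores of $\eta$, and put $u=\sum_d\sigma_d^2v_dA_d$. The derivative of $h(S,N)$ with respect to $\eta$ along $u$ is
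$$\Big\langle\sum_d\sigma_d^2v_dH_d,\nabla_Sh\Big\rangle+\frac{2\langle u,a_J+\eta\rangle}{\sqrt V}\,\partial_Nh.$$
The second term is $o(1)$ in $L^1$ by (5). Integration by parts in $\eta$ therefore turns the quantity to be bounded into $\mathrm E[\mathbf 1_\Omega hX\mid H]+o(1)$, where
$$X=\sum_dv_dy_d+\langle u,\varrho\rangle.$$
Since $X$ has bounded conditional second moment on $\Omega_{\mathcal D}$, we may replace $\Omega$ by $\Omega_{\mathcal D}$.

Now condition on $H$, on $J$ and on the coordinates outside $\mathcal D\cup J$, and assume $\Omega_{\mathcal D}$. The $y_d$, $d\in\mathcal D$, are still independent with laws $F_d$. It remains to prove $\mathrm E[hX]=o(1)$.

**Step 2: a reversible move that fixes $S$.** Let $y_d'$ be independent copies of the $y_d$, and put $\Delta_d=y_d-y_d'$. Let $\tau_d$ exchange $y_d$ with $y_d'$ and replace $\eta$ by $\eta+\Delta_dA_d$. This map is an involution, and it fixes $S$. Put
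$$\Psi(\eta)=\prod_{e\in J}\psi(\eta_e),\qquad R_d=\frac{\Psi(\eta+\Delta_dA_d)}{\Psi(\eta)}.$$
Weighting by $R_d$ replaces the density of $\eta$ by $\Psi(\eta)\Psi(\eta+\Delta_dA_d)$. The weighted measure is therefore invariant under $\tau_d$. Since $\Delta_d$ changes sign under $\tau_d$,
$$\mathrm E\Big[h\sum_dv_d\Delta_dR_d\Big]=-\frac12\sum_dv_d\,\mathrm E\big[\Delta_dR_d\,(h\circ\tau_d-h)\big]. \tag{6}$$

**Step 3: the left side of (6) is $\mathrm E[hX]+o(1)$.** Let $\xi\in\mathbb R^J$ have independent coordinates with density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. These coordinates are symmetric and have all moments. Put $t_d=\langle A_d,\xi\rangle$. Plancherel's identity in $\eta$ gives
$$\mathrm E\Big(\sum_dv_d\Delta_d(R_d-1)-\langle u,\varrho\rangle\Big)^2\le\mathrm E\Big|\sum_dv_d\big[\Delta_d(e^{i\Delta_dt_d}-1)-2i\sigma_d^2t_d\big]\Big|^2. \tag{7}$$
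This is an inequality because the left side integrates only over $\{\Psi>0\}$.

Given $\xi$, the terms on the right are independent. Their total variance is at most $C\sum_dv_d^2t_d^2$, whose mean is $O(\alpha^2)$. Since $\Delta_d$ is symmetric, their sum has conditional mean $i\Phi(\xi)$, where
$$\Phi(\xi)=\sum_dv_d\gamma_d(t_d),\qquad\gamma_d(t)=\mathrm E[\Delta_d\sin(\Delta_dt)]-2\sigma_d^2t.$$
Each $\gamma_d$ is odd, with $\gamma_d'(0)=0$ and $|\gamma_d''|\le C$. Hence $\mathrm E\Phi=0$ and $|\partial_e^2\Phi|\le Cs_e$, where $s_e=\sum_d|v_d|A_{ed}^2$.

Let $\xi^{(e)}$ be $\xi$ with coordinate $e$ set to zero. The Efron–Stein inequality and Taylor's formula give
$$\begin{aligned}\mathrm E\Phi^2&\le\sum_e\mathrm E\big(\Phi(\xi)-\Phi(\xi^{(e)})\big)^2\\&\le C\sum_e\big[\mathrm E\,(\partial_e\Phi(\xi^{(e)}))^2+s_e^2\big]\le C\Big(\mathrm E|\nabla\Phi(\xi)|^2+\sum_es_e^2\Big).\end{aligned}$$
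We have $\nabla\Phi=\sum_dv_d\gamma_d'(t_d)A_d$ and $|\gamma_d'(t)|\le C|t|$. By Cauchy–Schwarz, $s_e^2\le\|A\|^2\sum_dv_d^2A_{ed}^2$. So both terms are at most
$$C\|A\|^2\sum_dv_d^2|A_d|^2=O(\alpha^2).$$
Thus (7) is $O(\alpha^2)$. The $y_d'$ are centered and independent of $h(S,N)$, and the claim follows.

**Step 4: the right side of (6) is $o(1)$.** The move $\tau_d$ changes $N$ by $\delta_d+\delta_d'$, where
$$\delta_d=\frac{y_d'^2-y_d^2}{\sqrt V},\qquad\delta_d'=\frac{2\Delta_d\langle A_d,a_J+\eta\rangle+\Delta_d^2|A_d|^2}{\sqrt V}.$$
In $L^2(\eta)$, the norm of $R_d$ is at most $1$, and that of $R_d-1$ is at most $C\alpha|\Delta_d|$. Also $\sum_d|v_d|\le C\sqrt D$. We make three replacements in turn.

- Dropping $\delta_d'$ costs at most $CD^{-1/2}\sum_d|v_d|\big(|\langle A_d,a_J\rangle|+\alpha\big)=O(\alpha)$, by (5).
- Replacing $R_d$ by $1$ costs at most $C\alpha\sum_d|v_d|\,\mathrm E[\Delta_d^2|\delta_d|]=O(\alpha)$.
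- Replacing $h(S,N+\delta_d)-h(S,N)$ by $\delta_d\,\partial_Nh$ costs at most $C\sum_d|v_d|\,\mathrm E\big[|\Delta_d||\delta_d|^{3/2}\big]=O(D^{-1/4})$.

Only fourth moments are used. What remains is at most $B\,\mathrm E|\sum_dv_d\Delta_d\delta_d|$. The sum has mean $-2\sum_dv_d\kappa_d/\sqrt V=O(\alpha)$.

For independent centered variables, $\mathrm E|\sum X_d|^{4/3}\le2\sum\mathrm E|X_d|^{4/3}$ [21]. So the centered sum has moment of order $4/3$ at most $CD^{-2/3}\sum_d|v_d|^{4/3}=O(D^{-1/3})$. □

We now integrate this identity. For $w\in\mathbb R^D$, $m\in\mathbb R^q$ and $m_0\in\mathbb R$, put
$$O_0=(S,N),\qquad O_1=\Big(S+m+\frac{\boldsymbol\varepsilon^Tw}{\sqrt V},\;N+m_0+\frac{2\langle w,y\rangle}{\sqrt V}\Big). \tag{8}$$
If $m=\mathbf x^Tw/\sqrt V$ and $m_0=|w|^2/\sqrt V$, then $O_1$ is the rescaled row of the Gram matrix belonging to the subject $w+y$. Section 5 needs other choices of $m$ and $m_0$ as well.

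**Theorem 4.2.** *Let $w,m,m_0$ be non-random, with $q|w|^2=o(D)$, $|m|\le B$ and $m_0\to0$. For each $M\ge1$,*
$$\limsup\,\sup_{|h|\le1}\Big|\mathrm E\,h(H,O_1)-\mathrm E\big[h(H,O_0)\,\ell_m^M(S)\big]\Big|\le e^{B^2}/M,$$
*where the supremum is over all measurable $h$.*

*Proof.* Put $\tilde m=m+\boldsymbol\varepsilon^Tw/\sqrt V$. Then $\mathrm E|\tilde m-m|^2\le Cq|w|^2/D\to0$. By Lemma 2.5B, the vector $b=(H^T\Sigma H)^{-1}\tilde m$ is defined with probability tending to one, and
$$|b-m|=o_P(1),\qquad s^2:=\langle b,\tilde m\rangle=|m|^2+o_P(1).$$
Work conditionally on $H$. Lemma 2.7, with $Ly=(S,\langle w,y\rangle)$, lets us replace $O_1$ by $(S+\tilde m,N)$. We may also take $h$ smooth with compact support.

Fix $R\ge1$ and $\delta>0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-R,R]$ and to $0$ outside $[-2R,2R]$. Let $h^\delta$ be $h$ convolved in $N$ with a normal density of variance $\delta^2$. For $0\le t\le1$, define
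$$f_t(S,N)=h^\delta(S+t\tilde m,N)\,\chi\big(\langle b,S\rangle+ts^2\big)\exp\big((1-t)\langle b,S\rangle-(1-t)^2s^2/2\big).$$
Differentiation shows that
$$\partial_tf_t=\langle\tilde m,\nabla_Sf_t\rangle-\langle b,S\rangle f_t.$$
With probability tending to one, $f_t$ and its first two derivatives in $N$ are bounded in terms of $B,R,\delta$. Lemma 4.1, integrated over $t$, gives $\mathrm E[f_1-f_0\mid H]=o_P(1)$ uniformly in $h$.

By Lemma 2.7, replacing $h^\delta$ by $h$ changes each of these expectations by at most $C_R\delta+o(1)$. Let $\delta\downarrow0$, and remove the cutoff from $f_1$ by Chebyshev's inequality. We obtain, uniformly in $h$,
$$\mathrm E\,h(H,O_1)=\mathrm E\big[h(H,O_0)\chi(\langle m,S\rangle)\ell_m(S)\big]+O(R^{-2})+o(1).$$
By Lemma 2.6, $\mathrm E|\chi(\langle m,S\rangle)\ell_m(S)-\ell_m^M(S)|$ differs by $o(1)$ from its value with $Z$ in place of $S$. As $R\to\infty$, that value tends, uniformly in $|m|\le B$, to $\mathrm E(\ell_m(Z)-M)_+\le e^{B^2}/M$. □

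### 4.2 Connection to Fixed Sample Size

**Corollary 4.3.** *Let $n\ge2$ be fixed, and let $\mathbf x$ be non-random with $\|\mathbf x\|_F^2=o(\sqrt D)$. Then the total variation distance between $\mathbf Y^T\mathbf Y$ and $\boldsymbol\varepsilon^T\boldsymbol\varepsilon$ tends to zero.*

*Proof.* Remove the signal from one column at a time. At each step Theorem 4.2 applies with $m\to0$, so $\ell_m^M(S)\to1$ in probability. Let $M\to\infty$. □

In this regime of [1], therefore, every cost function computed from distances has asymptotically the same $\xi_D$ as on pure noise. No separability or VC condition is needed.

## 5 FROM ONE SUBJECT TO THE WHOLE SAMPLE

Theorem 4.2 cannot simply be summed over subjects. The labels have entropy of order $n$, so a rare event in one row could carry much information. We first prove a one-sided comparison at every signal strength, and then a matching bound for weak signals. Splitting the features combines the two.

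A block of features may hold more than its share of the signal. The following definition lets us redistribute it.

**Definition 5.1.** *Replace (2) by the weaker requirement $|\mu_k|^2=O(\sqrt{D/n})$, and let $\lambda_D$ be bounded. The* adjusted Gram matrix *of strength $\lambda_D$ is*
$$\Gamma_{ij}=\frac{\langle Y_i,Y_j\rangle-\langle x_i,x_j\rangle}{\sqrt V}+\sqrt{\lambda_D/n}\,\langle\theta_{z_i},\theta_{z_j}\rangle,\qquad1\le i,j\le n.$$

Under (2), $\Gamma=\mathbf Y^T\mathbf Y/\sqrt V$. In general $\|\mathbf x\|_F^2=O(\sqrt{nD})=o(D)$. Given $z$, each row of $\Gamma$ has the form $O_1$ in (8) and satisfies the hypotheses of Theorem 4.2. Write
$$m_j=\sqrt{\lambda_D/n}\,\big(\langle\theta_{z_i},\theta_{z_j}\rangle\big)_{i<j}.$$
These vectors have norm bounded by a constant $B$, and
$$\tfrac12\sum_j\mathrm E|m_j|^2=(n-1)\lambda_D\omega/4. \tag{9}$$

We use the variational bound [22]
$$I(U;g\mid\mathcal G)\ge\mathrm E f(U,g)-\mathrm E\,e^{f(U',g)}+1. \tag{10}$$
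Here $f$ may depend on $\mathcal G$, and $U'$ is drawn from the law of $U$ given $\mathcal G$, conditionally independently of everything else. Equality holds when $f$ is the logarithm of the density ratio.

**Lemma 5.2.** *Uniformly over all $(U,T)$ conditionally independent of $(\mathbf Y,W)$ given $z$,*
$$I(U;\Gamma\mid T)\ge I(U;W\mid T)-o(n).$$

*Proof.* Pass from $W$ to $\Gamma$ by replacing the entries $(W_{ij})_{i<j}$ with $(\Gamma_{ij})_{i\le j}$, for $j=1,\dots,n$ in turn. The first step loses nothing. At step $j\ge2$, let $\mathcal G$ be generated by $T$, the leading $(j-1)\times(j-1)$ block of $\Gamma$, and the entries of $W$ to be replaced later. By the chain rule, it suffices to show that
$$I(U;g\mid\mathcal G)\ge I(U;m_j+Z\mid\mathcal G)-o(1) \tag{11}$$
uniformly in $j$, where $g=(\Gamma_{ij})_{i<j}$. By (8), $|g-m_j-S|=o_P(1)$, with $H$ formed from the first $j-1$ subjects.

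Let $\nu_U$ and $\nu$ be the laws of $m_j$ given $(U,\mathcal G)$ and given $\mathcal G$, respectively. For the observation $m_j+Z$, equality holds in (10) with $f=\log(\Lambda_{\nu_U}/\Lambda_\nu)$. Put
$$f^M=\log\frac{\Lambda^M_{\nu_U}+1/M}{\Lambda^M_\nu+1/M}.$$
For any measure $\nu'$ on the ball of radius $B$, evaluate $\Lambda_{\nu'}$ and $\Lambda^M_{\nu'}$ at $m_j+Z$. By Jensen's inequality, all their positive and negative moments are bounded uniformly in $\nu'$ and $M\ge1$. Their difference tends to zero in every $L^s$ as $M\to\infty$, again uniformly. So using $f^M$ changes the Gaussian value of the right side of (10) by an amount that vanishes as $M\to\infty$, uniformly in $D$.

Now apply (10) to $g$ with $f^M$. The noise column of subject $j$ is independent of $(\mathcal G,U,U',z,H)$, and $\ell_b^M$ is $MB$-Lipschitz. By Lemma 2.6, both expectations differ by $o(1)$ from their Gaussian values. Letting $M\to\infty$ proves (11). □

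**Lemma 5.3.** *There are $\lambda_0,C_1>0$, depending only on $\pi$ and $\theta$, such that for $\lambda_D\le\lambda_0$,*
$$I(z;\Gamma)\le I(z;W)+C_1n\lambda_D^{3/2}+o(n). \tag{12}$$

*Proof.* Write $\lambda$ for $\lambda_D$. The constants $C$ in this proof depend only on $\pi$ and $\theta$.

**Step 1: the Gaussian side.** The information $I(z;W)$ equals (9) minus the relative entropy of $W$ with respect to pure Gaussian noise. Let $z'$ be an independent copy of $z$. That relative entropy is at most the logarithm of the second moment of the likelihood ratio, and hence at most
$$\log\mathrm E\exp\Big(\frac\lambda{2n}\Big\|\sum_i\theta_{z_i}\theta_{z_i'}^T\Big\|_F^2\Big).$$
The summands are bounded, centered and independent. By Hoeffding's inequality, this expression is $O(1)$ if $\lambda_0$ is small. Thus
$$I(z;W)=n\lambda\omega/4+O(1). \tag{13}$$

**Step 2: padding with noise.** Append $n'$ subjects that have no signal, taking both $x_i$ and $\theta_{z_i}$ to be zero for them. Call the enlarged matrix $\Gamma^+$. For $j\le n$, let $\mathcal G$ be generated by $z_{<j}$ and by $\Gamma^+$ with row and column $j$ removed. Form $H$ from all subjects other than $j$.

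The row $O_0$ that subject $j$ would have without its signal is the row of one more appended subject. Hence the quantities $\iota_j(n')=I(z_{-j};O_0\mid\mathcal G)$ telescope in $n'$, and their sum is at most $n\log K$.

Take $n_0=\lceil n(D/n)^{1/4}\rceil$. For some $n'<n_0$,
$$\frac1n\sum_j\iota_j(n')\le\frac{n\log K}{n_0}\to0.$$
Fix this $n'$. Then $\iota_j=o(1)$ uniformly outside a set of $o(n)$ indices. Theorem 4.2 still applies, because $(n+n_0)\sqrt{D/n}=o(D)$. Since $z_j$ is independent of $\mathcal G$,
$$I(z;\Gamma)\le\sum_jI(z_j;\Gamma^+\mid z_{<j})=\sum_jI(z_j;\mathcal G,O_1), \tag{14}$$
where $O_1$ is the actual row of subject $j$.

**Step 3: one label.** Suppose $\iota_j=o(1)$. Let $m^k$ have entries $\sqrt{\lambda/n}\,\langle\theta_{z_i},\theta_k\rangle$ for $i\ne j$, and let $\nu_k$ be its law given $\mathcal G$.

Apply Theorem 4.2 conditionally on $z$. Given $z_j=k$, the law of $(z_{-j},\mathcal G,O_1)$ is within $C/M+o(1)$ in $L^1$ of the law of $(z_{-j},\mathcal G,O_0)$ weighted by $\ell^M_{m^k}(S)$. By Pinsker's inequality, making $z_{-j}$ and $O_0$ independent given $\mathcal G$ costs at most $M\sqrt{2\iota_j}=o(1)$. So the law of $(\mathcal G,O_1)$ given $z_j=k$ is within $C/M+o(1)$ of the law of $(\mathcal G,O_0)$ weighted by $\Lambda^M_{\nu_k}(S)$.

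For conditional densities $p_1,\dots,p_K$, the mutual information is the integral of
$$\phi(p)=\sum_k\pi_kp_k\log(p_k/\bar p),\qquad\bar p=\sum_k\pi_kp_k.$$
The function $\phi$ is continuous and homogeneous of degree one. Its integral is therefore uniformly continuous on bounded subsets of $L^1$. Also, since $\bar p\log\bar p\ge\bar p-1$,
$$\phi(p)\le\sum_k\pi_k(p_k\log p_k-p_k+1)\le\sum_k\pi_k\Big(\tfrac12(p_k-1)^2+|p_k-1|^3\Big).$$
Substitute $p_k=\Lambda^M_{\nu_k}(S)$, replace $S$ by $Z$ using Lemma 2.6, and let $M\to\infty$. For $\nu$ supported in $\{|b|^2\le C\lambda\}$,
$$\mathrm E(\Lambda_\nu(Z)-1)^2=\iint(e^{\langle b,b'\rangle}-1)\,\nu(db)\nu(db')\le\Big|\int b\,\nu(db)\Big|^2+C\lambda^2.$$
By Jensen's inequality, $\mathrm E|\Lambda_\nu(Z)-1|^3\le C\lambda^{3/2}$. We conclude that
$$I(z_j;\mathcal G,O_1)\le\frac12\sum_k\pi_k\,\mathrm E\big|\mathrm E[m^k\mid\mathcal G]\big|^2+C\lambda^{3/2}+o(1). \tag{15}$$

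**Step 4: summation.** Step 3 also applies when all other labels are put into the conditioning, in which case $\iota_j=0$. It gives $I(z_i;\Gamma^+,z_{-i})\le C\lambda+o(1)$ for every $i\le n$.

Return to the original $\mathcal G$. For $j<i\le n$, data processing, Pinsker's inequality and the centering of $\theta$ give
$$\mathrm E\big|\mathrm E[\theta_{z_i}\mid\mathcal G]\big|^2\le C\lambda+o(1).$$
These coordinates contribute at most $C\lambda^2+o(1)$ to (15). The coordinates $i<j$ contribute $\frac12\mathrm E|m_j|^2$. Each of the $o(n)$ exceptional terms in (14) is at most $\log K$. Summing, and using (9) and (13), proves (12). □

*Proof of Theorem 3.1.* The lower bound is Lemma 5.2 with $U=z$.

For the upper bound, fix a large $L$ and split the features into $L$ blocks of nearly equal size. Let $V_l$ be the sum of $\sigma_d^4$ over block $l$, and put $\lambda^{(l)}=\lambda_DV_l/V\le C/L$. Let $\Gamma^l$ be the adjusted Gram matrix of strength $\lambda^{(l)}$ formed from block $l$ alone. The $\Gamma^l$ are independent given $z$, and (2) gives
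$$\sum_l\sqrt{V_l/V}\;\Gamma^l=\mathbf Y^T\mathbf Y/\sqrt V.$$
Hence $I(z;\mathbf Y^T\mathbf Y\mid T)\le I(z;\Gamma^1,\dots,\Gamma^L\mid T)$.

Replace the $\Gamma^l$ one at a time by arrays $W^l=W(\lambda^{(l)})$ with independent noise. At step $l$, let $U$ consist of $T$ and the other $L-1$ arrays. Conditional independence given $z$ implies
$$I(z;\Gamma^l\mid U)-I(z;W^l\mid U)=\big[I(z;\Gamma^l)-I(z;W^l)\big]-\big[I(U;\Gamma^l)-I(U;W^l)\big].$$
By Lemmas 5.3 and 5.2, this is at most $CnL^{-3/2}+o(n)$, with $C$ independent of $L$.

Finally, $\sum_l\sqrt{V_l/V}\,W^l$ is sufficient for $z$ and is distributed as $W$. Therefore
$$I(z;\mathbf Y^T\mathbf Y\mid T)\le I(z;W\mid T)+CnL^{-1/2}+o(n).$$
Let $L\to\infty$. □

## 6 BEYOND THE HYPOTHESES

Three examples show why the restrictions in Theorem 3.2 are present. Each has centers $\pm\mu$ and fair signs.

### 6.1 Proportional Sample Size

When $n$ is proportional to $D$, skewness reveals a direction in feature space, and the Gaussian threshold no longer applies.

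**Theorem 6.1.** *Let $n/D\to\alpha\in(0,\infty)$. Let the noise be i.i.d., regular and bounded, with variance $1$ and third moment $\kappa\ne0$. Let $\mu=\rho\mathbf 1/\sqrt D$. For every $\rho>0$, some distance based procedure has expected gain bounded away from zero.*

*Proof.* See Appendix A.5. □

Here $\lambda=\alpha\rho^4$ is arbitrarily small. So the range $n=o(D)$ in Theorem 3.2 cannot be enlarged.

### 6.2 Discrete Noise and Feature Selection

Let $\mu=(\rho,0,\dots,0)$. If the noise consists of fair signs and $\rho$ is transcendental, then $|Y_i-Y_j|^2$ is an integer exactly when $z_i=z_j$. The distances reveal the clusters however small $\rho$ is. Some smoothness is therefore needed for a theorem about all Euclidean procedures, although it is not needed to compare two squared error costs.

Now take regular noise and $\rho=(\lambda V/n)^{1/4}$ with $0<\lambda\le1$. By Corollary 3.3, every Euclidean procedure fails. Yet $\rho\to\infty$, so the sign of the first feature classifies all but a vanishing fraction of the subjects correctly. This supports the advice in [1] to select features: below the threshold, nothing done after the distances are computed can make up for omitting that step.

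## A APPENDIX: ADDITIONAL PROOFS

### A.1 Proof of Lemma 2.5

The squared length of a row of $\boldsymbol\varepsilon$ has mean and variance $O(q)$. By Chebyshev's inequality and a union bound, the largest of these exceeds $\delta D$ with probability $O(q/(\delta^2D))$. Rows of $\mathbf x$ have length at most $\|\mathbf x\|=o(\sqrt D)$. This proves A.

For B, write $\boldsymbol\varepsilon=\boldsymbol\varepsilon'+\boldsymbol\varepsilon''$, where $\boldsymbol\varepsilon'$ is obtained by truncating the entries at level $R$ and centering. The entries of $\boldsymbol\varepsilon''$ have variance at most $C/R^2$ and bounded fourth moments. For a matrix $X$ with independent centered entries, Latała's inequality [23] states that
$$\mathrm E\|X\|\le C\Big[\max_d\Big(\sum_i\mathrm EX_{di}^2\Big)^{1/2}+\max_i\Big(\sum_d\mathrm EX_{di}^2\Big)^{1/2}+\Big(\sum_{d,i}\mathrm EX_{di}^4\Big)^{1/4}\Big].$$
Thus $\mathrm E\|\boldsymbol\varepsilon''\|\le(C/R+o(1))\sqrt D$.

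For a unit vector $b$, the sum $\sum_dc_d(\boldsymbol\varepsilon'b)_d^2$ has independent subexponential terms and mean $\sum_dc_d\sigma_d^2+O(D/R)$. By Bernstein's inequality, it deviates from its mean by $\delta D$ with probability at most $2e^{-c(\delta,R)D}$. A $\frac14$-net of the sphere has at most $9^q=e^{o(D)}$ points. Therefore
$$\Big\|\boldsymbol\varepsilon'^T\mathrm{diag}(c)\boldsymbol\varepsilon'-\sum_dc_d\sigma_d^2\,\mathbf I\Big\|\le CD/R+o_P(D).$$
Taking $c_d=1$ shows that $\|\boldsymbol\varepsilon'\|\le C\sqrt D$ with probability tending to one. Adding $\mathbf x+\boldsymbol\varepsilon''$ and letting $R\to\infty$ proves B.

Finally, $\mathrm E|H^Tc|^2\le C(\|\mathbf x\|^2+q)|c|^2/V=o(D)$, which proves C. □

### A.2 Proof of Lemma 2.6

Given $H$, we have $\langle b,S\rangle=\sum_dv_dy_d$ with $v=Hb$. By Lemma 2.5, uniformly for $b$ in any fixed ball, its variance is $|b|^2+o_P(1)$ and
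$$\sum_d|v_d|^3\le|b|\,|v|^2\max_d|H_d|=o_P(1).$$
Hence $\mathrm E[e^{i\langle b,S\rangle}\mid H]-e^{-|b|^2/2}=o_P(1)$ uniformly. Apply this to linear combinations of the $b_i$. Their Gram matrices range over a compact set, so Lévy's continuity theorem gives the first claim.

If $\phi$ is a monomial, the expectation in the second claim is an average of expectations of products $\prod_i\ell^M_{b_i}(m+S)$. These products are uniformly bounded and uniformly Lipschitz functions of a fixed number of projections, so the first claim applies. Polynomial approximation on $[0,M]^2$ gives the general case. □

### A.3 Proof of Lemma 2.7

Let $J$ be the set of all smooth coordinates. Outside an event of probability $O(1/D)$, $|J|\ge pD/2$. Condition on such a $J$ and on the coordinates outside it.

Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the kernel of the restriction of $L$. Its rank is at least $pD/4$. Put $Q=|\Pi y_J|^2$. Then $\mathrm EQ\ge cD$ and
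$$\mathrm{Var}\,Q\le C\big(\|\Pi\|_F^2+|\Pi a_J|^2\big)\le CD.$$
The quantities $Ly$, $\beta$ and $|y|^2-Q$ are functions of $(\mathbf I-\Pi)y_J$.

For continuous $h$ with $|h|\le1$, put
$$f(t)=h(Ly,\;t+|y|^2-Q),\qquad u=\int_Q^{Q+\beta}f(t)\,dt.$$
The derivative of $u$ along the vector field $\Pi y_J$ is $2Q(f(Q+\beta)-f(Q))$. Integration by parts within the range of $\Pi$ gives
$$\mathrm E\big[2Q(f(Q+\beta)-f(Q))\big]=-\mathrm E\big[u\,(\mathrm{tr}\,\Pi+\langle\Pi y_J,\varrho\rangle)\big].$$
The last factor is centered and has variance at most $C(\|\Pi\|_F^2+|\Pi a_J|^2)\le CD$. Since $|u|\le|\beta|$,
$$\big|\mathrm E[f(Q+\beta)-f(Q)]\big|\le\frac{C\sqrt D\,(\mathrm E\beta^2)^{1/2}}{\mathrm EQ}+2\,\mathrm E\Big|\frac Q{\mathrm EQ}-1\Big|.$$
Averaging over the conditioning proves the lemma. □

### A.4 Proof of Theorem 3.2B

Let $\mathcal E_j$ be generated by the distances among the first $j$ subjects. By Theorems 3.1 and 2.3,
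$$\sum_jI(z;\mathcal E_j\mid\mathcal E_{j-1})\le I(z;\mathbf Y^T\mathbf Y)=n\big(\lambda\omega/4-\mathcal F(\lambda)\big)+o(n).$$
Here $\mathcal F(\lambda)>0$. Comparison with (9) shows that, for all large $D$, some $j=j(D)$ satisfies
$$I(z;\mathcal E_j\mid\mathcal E_{j-1})\le\tfrac12\mathrm E|m_j|^2-\mathcal F(\lambda)/2. \tag{16}$$
Necessarily $q=j-1\ge cn$. Let $\mathcal G=\mathcal E_q$. The procedure draws $z'$ from the law of $z$ given $\mathcal G$ and returns the partition defined by $z'$. Put $m=m_j(z)$ and $m'=m_j(z')$. We claim that
$$\liminf\mathrm E\langle m,m'\rangle^2>0. \tag{17}$$

Suppose not. Then, along a subsequence,
$$\mathrm E\big\|\mathrm E[mm^T\mid\mathcal G]\big\|_F^2=\mathrm E\langle m,m'\rangle^2\to0. \tag{18}$$
Restrict $\mathbf Y$ and $\mathbf x$ to the first $q$ subjects, let $\bar Y$ be their mean, and let $\Pi=\mathbf I-\mathbf 1\mathbf 1^T/q$. The vector
$$g=\big(\langle Y_i-\bar Y,Y_j-\bar Y\rangle/\sqrt V\big)_{i\le q}$$
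is $\mathcal E_j$-measurable. Up to an error of norm $o_P(1)$,
$$g=\Pi(m+S)-u,\qquad u=\frac{\Pi\,\mathbf Y^T\mathbf Y\mathbf 1}{q\sqrt V}.$$

The average of $\theta_{z_1},\dots,\theta_{z_q}$ tends to zero in probability. So $\Pi m-m$ and $\mathbf x^T\mathbf x\mathbf 1/(q\sqrt V)$ have norm $o_P(1)$. The same holds for $\Pi m'-m'$, since $m'$ has the law of $m$.

Put $\Xi=\mathbf Y^T\mathbf Y-\mathbf x^T\mathbf x-(\mathrm{tr}\,\Sigma)\mathbf I$. Given $z$, for any unit vector $b$, the variable $b^T\Xi\mathbf 1$ is centered with variance at most $Cq(D+\|\mathbf x\|^2)\le CqD$. Since $\Pi\mathbf 1=0$, it follows that $|u|=O_P(1)$ and $\langle m,u\rangle=o_P(1)$.

Given $\mathcal G$, the vector $m'$ is independent of $(m,u)$. Thus (18) implies $\langle m',m-u\rangle=o_P(1)$. Altogether,
$$\langle m,g\rangle=|m|^2+\langle m,S\rangle+o_P(1),\qquad\langle m',g\rangle=\langle m',S\rangle+o_P(1).$$
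Apply (10) with $U=z$, and with $f$ equal to $\log\ell_m(g)$ clipped to $[-M,M]$. Use Lemma 2.6 and let $M\to\infty$. The first expectation approaches $\frac12\mathrm E|m|^2$ and the second approaches $1$. So $I(z;g\mid\mathcal G)\ge\frac12\mathrm E|m|^2-o(1)$. This contradicts (16) and proves (17).

Finally,
$$|\langle m,m'\rangle|\le\frac Cn\sum_k\Big|\sum_{i\le q:\,z_i'=k}\theta_{z_i}\Big|.$$
The vectors $\theta_{z_i}$ with $i>q$ are centered and independent of $z'$. Including them changes each inner sum by $O(\sqrt n)$ in $L^2$. Since every block has at most $n$ members, (3) and (17) show that the expected gain is bounded away from zero. □

### A.5 Proof of Theorem 6.1

Put $e=\mathbf 1/\sqrt D$. From each of $T=\lfloor n/6\rfloor$ disjoint triples of subjects form $X_t=Y_a+Y_b-2Y_c$, and set
$$Q_t=|X_t|^2-6D,\qquad u=\sum_tQ_tX_t.$$
Each $X_t$ is a bounded symmetric multiple of $e$ plus an independent noise vector. The coordinates of that vector are bounded and i.i.d., with variance $6$ and third moment $-6\kappa$. Expansion gives
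$$\mathrm E[Q_tX_t]=-6\kappa\mathbf 1,\qquad\mathrm E[Q_t^2\langle e,X_t\rangle^2]\le CD,\qquad\mathrm E[Q_t^2|X_t|^2]\le CD^2.$$
Since $T\asymp D$, we have $\langle u,e\rangle=-6\kappa T\sqrt D\,(1+o_P(1))$ and $\mathrm E|u|^2=O(D^3)$. So, for large $D$, $|\langle u,e\rangle|\ge c|u|>0$ with probability at least $\frac12$.

Pair off the remaining subjects. From each pair, put into $P_1$ the subject with the larger value of $\langle u,Y_i\rangle$, breaking ties at random. Put all other subjects into $P_2$. The coefficients in $X_t$ sum to zero, so $\langle u,Y_i-Y_j\rangle$ is a function of the distances.

Condition on a $u$ satisfying the bound above. The scores $\langle u,Y_i\rangle/|u|$ equal $\pm\rho\langle u,e\rangle/|u|+\zeta_i$, where the $\zeta_i$ are i.i.d. and centered with variance one. At least $\frac34$ of their mass lies in $[-2,2]$. Cutting this interval into short pieces shows that $\mathrm P(|\zeta_1-\zeta_2|<2\rho c)\ge c'$ for a constant $c'>0$.

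The difference $\zeta_1-\zeta_2$ is symmetric. In a pair with opposite labels, the subject whose sign agrees with that of $\langle u,e\rangle$ therefore enters $P_1$ with probability at least $\frac12+c'/2$. Pairs with equal labels contribute zero on average. Hence the sum of the signs in $P_1$ has conditional mean of modulus at least $c''n$. Jensen's inequality and (3) complete the proof. □
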